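\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\e{\epsilon}
\newcommand{\avg}[1]{\langle #1\rangle}
\begin{document}
\title{Scheduling without Migration: Server Running Cost and Backlog in Large Slotted Cloud Computing Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study job scheduling in the slotted cloud model of Haritha and Singh, with bounded i.i.d.\ arrivals and bounded job sizes. Their main theorem trades backlog against server running cost and migration cost. In a cluster of scale $r$, it gives a backlog bound of order $r^3/g^2$ when both costs must be within $g$ of optimal. We give an algorithm with backlog $O(r/g)$ above the unavoidable minimum and no migrations. It needs no arrival statistics, and no job sizes if sizes are i.i.d.\ within each type. We then assume in addition that sizes are i.i.d.\ with full support on $\{1,\dots,S\}$, $S\ge2$, and consider loads inside the capacity region. Where the optimal cost is not differentiable, we show that $r/g$ is the optimal order for $g\le c\sqrt r$, even among policies that migrate freely and know the future. At all other loads, for large $r$, a second migration-free algorithm has excess backlog $O(1)$ and a cost gap exponentially small in $r$. Alternatively, it has cost gap $O(1)$ and exponentially small excess backlog.
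\end{abstract}

\section{Introduction}
An active server draws much of its peak power even when it is lightly loaded. A cloud operator therefore wants to pack virtual machines (VMs) onto few servers. Departing jobs leave holes in the packing. These can be filled by migrating running jobs or by keeping a stock of waiting jobs, and both remedies have a price.

Haritha and Singh~\cite{HS} quantified this price for a drift-plus-penalty algorithm with weights $U$ and $V$. Their main result~\cite[Theorem~4.1]{HS} assumes known job sizes and arrival rates $\lambda$ with $\lambda+\e$ in the capacity region. It bounds the average backlog, running cost and migration rate by
\begin{equation}\label{eq:HS}
\frac{B_2+ULN_{\max}+V\bar C_{\rm opt}(\lambda+\e)}{\e},\qquad
\bar C_{\rm opt}(\lambda+\e)+\frac{B_2+ULN_{\max}}{V},\qquad \frac{B_4}{U},
\end{equation}
respectively. Here $L$ is the number of servers, $N_{\max}$ is the largest number of VMs on a server, and $\bar C_{\rm opt}$ is the optimal running cost. If servers and arrivals are multiplied by $r$, then $B_2$ and $B_4$ have order $r^2$. Certifying that both costs are within $g$ of optimal then takes $U=\Omega(r^2/g)$ and $V=\Omega(r^3/g^2)$, so the backlog bound has order $r^3/g^2$. We ask how much of this growth with cluster size is necessary.

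\subsection{Related Work}
Maguluri et al.~\cite{MSY} avoided preemption by starting only jobs that end within the current frame. Maguluri and Srikant~\cite{MS} handled unknown sizes by changing the configuration of a server when it is empty. Chen et al.~\cite{CGB} bounded the response time of policies that move among precomputed configurations. Krishnasamy et al.~\cite{Kri} controlled switching costs by solving a linear program with learned parameters. Our algorithms use all four devices.

For a fixed network without switching costs, Neely~\cite{Neely} obtained delay logarithmic in the inverse cost gap for piecewise linear costs, by steering queues towards a positive level. The reserve $H$ in Algorithm~\ref{alg2} follows this idea. Sukumaran~\cite{Suk} studied such tradeoffs for a single queue. Our concern is the dependence on cluster size, with preemption forbidden.

Stolyar and Zhong~\cite{SZ} came within $O(r^p)$ of the optimal number of occupied servers, for any $p>1/2$. Entropy perturbations of the packing program appear in their later work~\cite{SZ2}. Hong et al.~\cite{HXW} obtained an expected gap of $O(\sqrt r)$. These works assume continuous time, infinitely many servers and no waiting. Our constant and exponentially small gaps rely on slotted time, and we make no claim about their model. The role of degeneracy is familiar from bin packing without departures~\cite{CW} and dynamic matching~\cite{KAG}.

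Goldberg and Li~\cite{GL} and Hong~\cite{Hong} proved Kingman-type bounds that are uniform in the number of servers. We prove a bound of this kind for slotted time and varying capacity. It starts from a discrete analogue of Reed's equation~\cite{Reed}.

\subsection{Our Contribution}
The \emph{excess backlog} is the average backlog minus that of a system in which no job waits.
\begin{enumerate}
\item Under the hypotheses of~\cite[Theorem~4.1]{HS}, we obtain excess backlog at most $B/\e$, running cost at most $\bar C_{\rm opt}(\lambda+\e)$, and no migrations. The constant $B$ is explicit, is linear in the variance of the offered load, and does not depend on $L$ (Theorem~\ref{thm1}).
\item Suppose sizes are i.i.d.\ with full support and the optimal cost is differentiable at the load, which holds for almost every interior load. For large $r$ we make either one of the cost gap and the excess backlog $e^{-\Omega(r)}$ while the other is $O(1)$. Neither migration nor size information is used (Theorem~\ref{thm2}).
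\item Under the same size assumption, we prove lower bounds for all policies. At every other interior load, the optimal excess backlog is $\Theta(r/g)$ for $g\le c\sqrt r$. At differentiable loads, a lattice index decides whether the cost gap and the excess backlog can vanish together (Theorem~\ref{thm3}).
\end{enumerate}

\paragraph*{Organization of the paper}
Section~\ref{sec:model} gives the model. Section~\ref{sec:any} treats clusters of any size, Section~\ref{sec:large} treats large clusters, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{SYSTEM MODEL}\label{sec:model}
There are $L$ servers and $M$ VM types. Server $l$ has a finite, downward closed set $\mathcal W^l\subset\Z_+^M$ of feasible configurations, each with at most $N_{\max}$ VMs. Every type fits on some server. The system starts empty, and all processes are zero for $t\le0$. For a process $U$ we write $\avg U=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E U(t)$.

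\paragraph*{Job arrival model}
At the start of slot $t$, $A_m(t)\le A_{\max}$ jobs of type $m$ arrive. The vectors $A(t)$ are i.i.d., with $\E A_m(t)=\lambda_m$. Independently of everything else, a type-$m$ job needs $s\in\{1,\dots,S\}$ slots of service with probability $p_{m,s}$. Its mean size is $\bar s_m$, and the load is $\rho_m=\lambda_m\bar s_m$. A policy is \emph{blind} if it is causal, never preempts a job, and learns sizes only by observing departures. Blind policies incur neither migration cost nor migration delay.

\begin{remark}\label{rem:known}
In~\cite[Theorem~4.1]{HS} sizes are known, and the numbers of type-$(m,s)$ arrivals in a slot may have any bounded joint law. This is a special case of our model: regard each pair $(m,s)$ as a type of deterministic size, so that $M$ becomes $MS$. The optimal cost is unchanged, since each type-$m$ place in a configuration can be assigned a size at random in proportion to the loads.
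\end{remark}

\subsection{Backlog Evolution}
In slot $t$, let $Y_m(t)$ type-$m$ jobs be present and $N_m(t)$ be served. Put $Q_m(t)=Y_m(t)-N_m(t)$. Let $X_m(t)$ be the number that would be present if every job ran without interruption from its arrival. For $t\ge S$ we have $\E X(t)=\rho$, and we put $v=\sum_m\operatorname{Var}X_m(t)$. Define
\[
D_m(t)=D_m(t-1)+X_m(t)-N_m(t),\qquad J=\Big\langle\sum_mD_m\Big\rangle .
\]
The backlog of~\cite{HS} is the total residual size of the jobs present. Its average is $J+\sum_{m,s}\lambda_mp_{m,s}s(s+1)/2$. The second term does not depend on the policy, and $J$ is the excess backlog.

Each job contributes between $0$ and $S$ to $D_m(t-1)$. It contributes $0$ if it has left, and at least $1$ if it is counted in $Y_m(t)$ but not in $X_m(t)$. Hence
\begin{equation}\label{eq:YD}
X_m(t)\le Y_m(t)\le X_m(t)+D_m(t-1),\qquad 0\le D_m(t-1)\le SY_m(t).
\end{equation}
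Without preemption, a job of size $s$ with waiting indicator $\omega(t)$ contributes $\omega(t)-\omega(t-s)$ to $X_m(t)-N_m(t)$. So, if $Q_{m,s}(t)$ counts the waiting jobs of size $s$,
\begin{equation}\label{eq:DQ}
D_m(t)=\sum_{s=1}^S\sum_{k=0}^{s-1}Q_{m,s}(t-k).
\end{equation}

\subsection{System Capacity}
For an array $x=(x_{l,w})_{l\le L,\,w\in\mathcal W^l}$ put $n(x)=\sum_{l,w}x_{l,w}w$. Call $x$ a \emph{plan} if $x\ge0$ and every row sum $\sum_wx_{l,w}$ is $1$. The capacity region is the downward closed polytope $\mathcal P=\{n(x):x\text{ is a plan}\}$. Write it as $\{y\ge0:a_i\cdot y\le b_i\ \forall i\}$, with $a_i\ge0$ and $\|a_i\|_1=1$. The \emph{slack} $\sigma(y)=\min_i(b_i-a_i\cdot y)$ is $1$-Lipschitz in $\|\cdot\|_\infty$. For $y\in\mathcal P$ it is the largest $u$ with $y+u\one\in\mathcal P$. We assume $\sigma(\rho)>0$.

\subsection{Costs}
If $a(t)$ servers are non-empty, the running cost is $c_0a(t)+\sum_mc_mN_m(t)$, with non-negative coefficients. Define
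\begin{equation}\label{eq:LP}
f(y)=\min\Big\{\sum_l\sum_{w\ne0}x_{l,w}:\ x\text{ is a plan},\ n(x)=y\Big\},\qquad y\in\mathcal P .
\end{equation}
This function is convex, piecewise linear, nondecreasing and Lipschitz. The optimal cost in~\eqref{eq:HS} is $\bar C_{\rm opt}(\lambda)=c_0f(\rho)+\sum_mc_m\rho_m$. The \emph{cost gap} is $G=\avg a-f(\rho)$. Given a subgradient $\pi$ of $f$ at $\rho$, define the reduced costs
\[
\kappa_l(w)=\one_{\{w\ne0\}}-\pi\cdot w-\min_{w'\in\mathcal W^l}\big(\one_{\{w'\ne0\}}-\pi\cdot w'\big)\ge0 .
\]
Let $e_\pi(t)$ be the sum over servers of the reduced costs of the configurations actually served in slot $t$.

\begin{lemma}\label{lem:cost}
Every plan satisfies
\begin{equation}\label{eq:dual}
\sum_l\sum_{w\neq0}x_{l,w}=f(\rho)+\pi\cdot(n(x)-\rho)+\sum_{l,w}x_{l,w}\kappa_l(w).
\end{equation}
Under any policy with $J<\infty$, we have $\frac1T\sum_{t\le T}\E N(t)\to\rho$ and $G=\avg{e_\pi}\ge0$. The average running cost is then $\bar C_{\rm opt}(\lambda)+c_0G$.
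\end{lemma}
\begin{proof}See Appendix~\ref{app:cost}.\end{proof}

\section{SCHEDULING IN CLUSTERS OF ANY SIZE}\label{sec:any}
Both of our algorithms give \emph{labels} to servers. A server labelled $w\in\mathcal W^l$ has $w_m$ \emph{lanes} of type $m$, and each lane holds one job of its type. Jobs of a type start in order of arrival, with ties broken independently of sizes.

\subsection{Load Estimation}
Time is divided into epochs. Epoch $k$ consists of a \emph{probe phase} of $(M+1)S$ slots followed by a \emph{main phase} of $k$ slots. No job starts in the first $S$ slots of the probe phase. Each type then gets $S$ slots, in the first of which its oldest waiting job, if any, starts. Thus all servers are empty when the main phase begins. At that time we set
\[
\hat\rho_m=(\text{type-$m$ arrivals per slot so far})\times(\text{mean size of the completed type-$m$ jobs}),
\]
where an empty mean is $0$.

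Fix $\eta,K>0$. An epoch is \emph{accurate} if $\|\hat\rho-\rho\|_\infty\le\eta$. A slot is \emph{exceptional} if it lies in an inaccurate epoch, in a probe phase, or within $K$ slots of a probe phase. Let $I^{\rm exc}(t)$ indicate this. For a $0$--$1$ process $I$ and $\gamma>0$, put
\[
R_\gamma[I](t)=\max_{0\le u\le t}\sum_{\tau=u+1}^t(I(\tau)-\gamma).
\]
\begin{lemma}\label{lem:learn}
For any blind policy with this epoch structure and all $\eta,K,\gamma>0$, we have $\avg{R_\gamma[I^{\rm exc}]}=0$ and $\avg{I^{\rm exc}}=0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:learn}.\end{proof}

\subsection{A Fixed-Label Algorithm}
In Algorithm~\ref{alg1}, all but at most $M$ servers keep one label throughout a main phase. The capacity lost in changing labels therefore does not grow with $L$.

\begin{algorithm}[h]
\caption{Fixed labels, with parameter $\e>0$ (one main phase)}\label{alg1}
\begin{algorithmic}[1]
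\State Set $\hat\e=\min\{\e,\sigma(\hat\rho)\}$. If $\hat\e\le0$, start no job in this phase.
\State Otherwise let $x$ be an optimal vertex of~\eqref{eq:LP} for $y=\hat\rho+\hat\e\one$. Cut the phase into frames of $F=\lceil12MN_{\max}S/\hat\e\rceil$ slots, the last one possibly truncated.
\State If $x_{l,w}=1$, server $l$ has label $w$, and its lanes are \emph{open}, throughout the phase.
\State In each frame, every other server takes its labels $w$ in turn, each for a stretch of $\lfloor x_{l,w}F\rfloor$ slots. Its lanes are open except in the last $S-1$ slots of a stretch. It idles in the remaining slots.
\State In each slot, start waiting jobs in as many free open lanes as possible.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm1}
Let $\sigma(\rho)>0$, $\e>0$ and $\e_*=\min\{\e,\sigma(\rho)\}$. Under Algorithm~\ref{alg1},
\begin{enumerate}[(a)]
\item $J\le\big(S^3v+24M^3N_{\max}^2S\big)/\e_*$;
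\item $\avg a\le f(\rho+\e_*\one)$;
\item no job is preempted or migrated, and the algorithm is blind.
\end{enumerate}
\end{theorem}
\begin{remark}
The algorithm is throughput optimal for each fixed $\e$. If $\lambda+\e$ is in the capacity region in the sense of~\cite{HS}, then $\e_*=\e$ and the running cost is at most $\bar C_{\rm opt}(\lambda+\e)$. Thus the additive cost error, the migration term and the weights $U,V$ all disappear from~\eqref{eq:HS}. The variance $v$ replaces the squares of $L$ and $A_{\max}$ in $B_2$. Our powers of $M$ and $S$ are larger than those in $B_2$.
\end{remark}
\begin{proof}See Appendix~\ref{app:thm1}.\end{proof}

\section{SCHEDULING IN LARGE CLUSTERS}\label{sec:large}
Fix a system as in Section~\ref{sec:model}. Its \emph{$r$-fold cluster} has $r$ copies of each server $l$, which form class $l$. It receives the sum of $r$ independent copies of the arrival stream. The symbols $\rho,f,\mathcal P$ refer to the base system. The cluster has load $r\rho$ and cost gap $G=\avg a-rf(\rho)$, and its subgradients and reduced costs are those of the base system.

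\begin{assumption}\label{ass}
$S\ge2$, every $p_{m,s}$ is positive, and $\rho$ is in the interior of $\mathcal P$.
\end{assumption}
The last two conditions say that the rates $\lambda_mp_{m,s}$ are interior to the capacity region of~\cite{HS}.

Call $\rho$ \emph{regular} if $f$ is differentiable at $\rho$, and \emph{degenerate} otherwise. Degenerate loads lie in finitely many hyperplanes. At a regular load let $\pi=\nabla f(\rho)$, and call $(l,w)$ \emph{tight} if $\kappa_l(w)=0$. Let $\Gamma\subset\Z^M$ be the lattice generated by the differences $w-w'$ with $(l,w)$ and $(l,w')$ tight for the same $l$. Let $\Delta$ be its index in $\Z^M$. We show in Appendix~\ref{app:thm2} that $\Delta$ is finite.

\subsection{A Tracking Algorithm}
The number of jobs fluctuates by about $\sqrt r$ per slot, while a constant fraction of the servers of each label empty by themselves. At a regular load every tight label can be given to $\Theta(r)$ servers. Relabelling the empty servers is then enough to follow an optimal packing of the current jobs.

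For $y\in\mathcal P$, let $x(y)$ be the optimal solution of~\eqref{eq:LP} of largest entropy $-\sum x_{l,w}\log x_{l,w}$. In Algorithm~\ref{alg2}, $\hat\rho$ estimates $r\rho$.

\begin{algorithm}[h]
\caption{Tracking, with width $\delta>0$, reserve $H\in\Z_+$ and mode $-$ or $+$ (one slot of a main phase)}\label{alg2}
\begin{algorithmic}[1]
\State Let $y_m$ be the point of $[\,\lfloor\hat\rho_m-\delta r\rfloor,\lceil\hat\rho_m+\delta r\rceil\,]$ nearest to $Y_m(t)-H$.
\State Consider the integer arrays $z\ge0$ with row sums $r$, supported within the support of $x(y/r)$, with $\|z-rx(y/r)\|_\infty\le\sqrt r$. Require $n(z)\le y$ in mode $-$, and $n(z)\ge y$ in mode $+$. Choose one minimizing $\|n(z)-y\|_\infty$. If $y/r\notin\mathcal P$ or there is no such array, start no job in this slot.
\State Non-empty servers keep their labels, and empty servers lose theirs. Give each empty class-$l$ server in turn a label $w$ currently held by fewer than $z_{l,w}$ servers of that class.
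\State Start waiting jobs in as many free lanes as possible.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm2}
Let Assumption~\ref{ass} hold and let $\rho$ be regular. There is $\delta_0>0$, depending on the base system, with the following property. For each $\delta\in(0,\delta_0]$ there are $c,C,r_0>0$ such that, for all $r\ge r_0$, the blind Algorithm~\ref{alg2} satisfies:
\begin{enumerate}[(a)]
\item in mode $-$ with $H=0$, \ $J\le MS(\Delta-1)+e^{-cr}$ and $G\le e^{-cr}$;
\item in mode $+$ with $H=0$, \ $J\le e^{-cr}$ and $G\le(\Delta-1)\|\pi\|_1+e^{-cr}$;
\item in mode $-$ with any $H\ge Cr$, \ $J\le CH$ and $G\le e^{-cH}$.
\end{enumerate}
\end{theorem}
\begin{remark}
The servers simulated in~\cite{HS} have maximal configurations $(0,0,2)$, $(0,1,1)$ and $(1,1,0)$. The load per server is $u(\frac13,\frac23,1)$. For $0<u<1$ this load is regular, with $\pi=(\frac12,\frac12,\frac12)$ and $\Delta=2$. With i.i.d.\ uniform sizes, part (b) gives a gap of at most $3/2+e^{-cr}$ servers with almost no waiting. In general, our constants $r_0$ and $1/c$ may be exponential in $N_{\max}$.
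\end{remark}
\begin{proof}See Appendix~\ref{app:thm2}.\end{proof}

\subsection{Lower Bounds}
The next theorem covers all policies with $J<\infty$. They may migrate jobs at no cost, and may know all sizes and future arrivals.

\begin{theorem}\label{thm3}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[(a)]
\item If $\rho$ is degenerate, there is $c>0$ such that for all $r\ge1$ and $0<g\le c\sqrt r$, $G\le g$ implies $J\ge cr/g$.
\item If $\rho$ is regular and $\Delta>1$, then $2J+G/\kappa_0\ge1/3$ for all large $r$. Here $\kappa_0$ is the least positive reduced cost.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:thm3}.\end{proof}

Let $J^*(r,g)$ be the infimum of $J$ over all these policies with $G\le g$.

\begin{corollary}
Under Assumption~\ref{ass} there are $c,C,r_0>0$, depending only on the base system, such that for $r\ge r_0$:
\[
\begin{array}{lll}
\rho\text{ degenerate}, & 0<g\le c\sqrt r: & cr/g\le J^*(r,g)\le Cr/g;\\
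\rho\text{ regular},\ \Delta>1, & e^{-cr}\le g\le c: & c\le J^*(r,g)\le C;\\
\rho\text{ regular},\ \Delta=1, & g\ge e^{-cr}: & J^*(r,g)\le e^{-cr};\\
\rho\text{ regular}, & 0<g<e^{-cr}: & J^*(r,g)\le C\log(1/g).
\end{array}
\]
Every upper bound is attained by a blind policy.
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{thm3}. For the first upper bound, apply Theorem~\ref{thm1} to the cluster, which has variance $rv$ and slack $r\sigma(\rho)$. Take $\e=g/\ell$, where $\ell$ is a Lipschitz constant of $f$ in $\|\cdot\|_\infty$. The next two follow from Theorem~\ref{thm2}(a). For the last, use Theorem~\ref{thm2}(c) with $H$ a large multiple of $\log(1/g)$, rounded up.
\end{proof}

\section{Conclusion}\label{sec:concl}
In the model of~\cite{HS}, the optimal running cost can be approached without migration and with an excess backlog linear in the variance of the load. Under Assumption~\ref{ass} this order is optimal at degenerate loads, while large clusters at regular loads need only a bounded excess backlog. All our bounds concern long-run averages. We have not bounded convergence times, and we give no matching lower bound at regular loads when $g<e^{-cr}$.

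\appendices
\section{Proof of Lemma~\ref{lem:cost}}\label{app:cost}
As functions of the plan $x$, the quantities $\sum_l\sum_{w\ne0}x_{l,w}-\pi\cdot n(x)$ and $\sum_{l,w}x_{l,w}\kappa_l(w)$ differ by a constant. The first has minimum $f(\rho)-\pi\cdot\rho$, because $\pi$ is a subgradient. The second has minimum $0$. This proves~\eqref{eq:dual}. Applying it to the configurations served in slot $t$ gives
\begin{equation}\label{eq:e}
e_\pi(t)=a(t)-f(\rho)-\pi\cdot(N(t)-\rho).
\end{equation}
The increments of $D_m\ge0$ are bounded by some $b$, so $\sum_{t\le T}\E D_m(t)\ge(\E D_m(T))^2/(2b)$. Thus $J<\infty$ gives $\E D_m(T)=O(\sqrt T)$, and hence $\frac1T\sum_{t\le T}\E N(t)\to\rho$. Averaging~\eqref{eq:e} and the running cost gives the remaining claims.

\section{Proof of Lemma~\ref{lem:learn}}\label{app:learn}
If $\lambda_m=0$, then $\hat\rho_m=\rho_m=0$. Let $\lambda_m>0$. When main phase $k$ begins, the completed type-$m$ jobs form an initial segment of the arrival order. Either each of the last $\lfloor k/2\rfloor$ probe phases served such a job, or one of them found none waiting. So the segment has length at least $\min\{\lfloor k/2\rfloor,\sum_{t\le k/2}A_m(t)\}$.

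By Hoeffding's inequality, this length is at least a constant times $k$, except with probability $e^{-\Omega(k)}$. Apply the same inequality to the empirical arrival rate, and to the mean of the first $j$ sizes for every $j$ above this threshold. A union bound shows that epoch $k$ is inaccurate with probability $e^{-\Omega(k)}$. Epoch $k$ ends at time $O(k^2)$. Hence the last slot $T_0$ of an inaccurate epoch (zero if there is none) satisfies $\E T_0^2<\infty$.

Write $I^{\rm exc}\le I'+I''$, where $I'$ marks inaccurate epochs and $I''$ marks slots in or near probe phases. Then $R_\gamma[I^{\rm exc}]\le R_{\gamma/2}[I']+R_{\gamma/2}[I'']$. The first term is at most $T_0$ and vanishes after time $(1+2/\gamma)T_0$. Its sum over $t$ therefore has finite mean. The sequence $I''$ is deterministic and eventually consists of runs of bounded length, separated by gaps that tend to infinity. So the second term is bounded, and is eventually nonzero in a bounded number of slots per epoch. Both terms have average $0$. Finally, $I^{\rm exc}\le2R_{1/2}[I^{\rm exc}]$.

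\section{Proof of Theorem~\ref{thm1}}\label{app:thm1}
Let $\mathcal F_t$ be generated by the arrival counts up to slot $t$ and the sizes of the jobs started before slot $t$. The decisions of a deterministic blind policy in slot $t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the sizes of all other jobs are independent and have their original laws. In the next lemma we fix a type and drop its index.

\begin{lemma}\label{lem:king}
Consider a deterministic blind policy. Let $\nu(t)$ be bounded and $\mathcal F_t$-measurable. Suppose that for $t\ge S$, $Q(t)>0$ implies $N(t)\ge\nu(t-k)$ for all $0\le k<S$. For $\alpha>0$ define $\Phi(t)=(\Phi(t-1)+\rho+\alpha-\nu(t))^+$. Then
\[
\avg D\le\frac{S^3\operatorname{Var}X(S)}{2\alpha}+\avg\Phi .
\]
\end{lemma}
\begin{proof}
Let $\bar p_k=\sum_{s>k}p_s$, so that $\sum_{k=0}^{S-1}\bar p_k=\bar s$. For a sequence $U$ put
\[
\mathcal DU(t)=U(t)-\sum_sp_sU(t-s)=\sum_{k=0}^{S-1}\bar p_k\big(U(t-k)-U(t-k-1)\big).
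\]
The number of jobs started in slot $u$ is $B(u)=A(u)+Q(u-1)-Q(u)$. Write the number of these with size above $k$ as $\bar p_kB(u)+\zeta_k(u)$. Then $N(t)=\sum_{k<S}[\bar p_kB(t-k)+\zeta_k(t-k)]$, which gives
\begin{equation}\label{eq:reed}
\mathcal DQ(t)=\rho-N(t)+\xi(t),\qquad \xi(t)=\sum_{k=0}^{S-1}\big[\bar p_k(A(t-k)-\lambda)+\zeta_k(t-k)\big].
\end{equation}
In each slot, reveal first the arrival counts and then the sizes of the jobs started. For $t\ge S$, the $2S$ terms of $\xi(t)$ are successive martingale differences in this order. Hence $\E[\xi(t)\mid\mathcal F_{t-S}]=0$ and
\[
\E\xi(t)^2=\sum_{k<S}\big[\bar p_k^2\operatorname{Var}A(1)+\bar p_k(1-\bar p_k)\E B(t-k)\big].
\]
Replacing $\E B(t-k)$ by $\lambda$ on the right gives exactly $\operatorname{Var}X(S)$. Since $\sum_{u\le T}\E B(u)\le\lambda T$, we obtain
\[
\Xi:=\sum_{t=1}^T\E\xi(t)^2\le T\operatorname{Var}X(S)+O(1).
\]

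Let $Z=(Q-\Phi/\bar s)^+$. Suppose $t\ge S$ and $Z(t)>0$. Then $Q(t)>0$, so
\[
\mathcal D\Phi(t)\ge\sum_{k<S}\bar p_k(\rho+\alpha-\nu(t-k))\ge\bar s(\rho+\alpha-N(t)).
\]
By~\eqref{eq:reed}, $\mathcal DZ(t)\le\mathcal D(Q-\Phi/\bar s)(t)\le\xi(t)-\alpha$. Multiplying by $Z(t)$ and summing gives
\begin{equation}\label{eq:energy}
\alpha\sum_{t=1}^T\E Z(t)+\sum_{t=1}^T\E[Z(t)\mathcal DZ(t)]\le\sum_{t=1}^T\E[Z(t)\xi(t)]+O(1).
\end{equation}
Put $d_s^2=\sum_{t\le T}\E(Z(t)-Z(t-s))^2$. The identity $2x(x-x')=(x-x')^2+x^2-x'^2$ shows that the second sum on the left is at least $\frac12\sum_sp_sd_s^2$.

For each $s$, the variable $Z(t-sS)$ is $\mathcal F_{t-S}$-measurable and is zero for $t\le S$. It is therefore orthogonal to $\xi(t)$. Splitting $Z(t)-Z(t-sS)$ into $S$ differences of lag $s$ and using Cauchy--Schwarz,
\[
\sum_{t=1}^T\E[Z(t)\xi(t)]\le Sd_s\sqrt\Xi\le\tfrac12d_s^2+\tfrac12S^2\Xi .
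\]
Average this over $s$ with weights $p_s$ and insert it in~\eqref{eq:energy}. The terms $d_s^2$ cancel, so $\avg Z\le S^2\operatorname{Var}X(S)/(2\alpha)$.

Finally, $\E Q_s(t)=p_s\E Q(t)$. So~\eqref{eq:DQ} gives $\avg D\le\bar s\avg Q\le S\avg Z+\avg\Phi$.
\end{proof}

We turn to the theorem. A job started in an open lane ends before its server takes a new label, and the probe phase lets all jobs finish. This proves (c).

Let $o_m(t)$ be the number of open type-$m$ lanes, taken as $0$ in probe phases and idle main phases. Put $\nu_m(t)=\min_{0\le k<S}o_m(t+k)$. This is $\mathcal F_t$-measurable, because a main phase is planned at its start and is followed by a probe phase. If $Q_m(t)>0$, all open type-$m$ lanes are busy. So Lemma~\ref{lem:king} applies, and we take $\alpha=\e_*/2$.

Fix $\eta\le\e_*/100$ and $K=S+\lceil24MN_{\max}S/\e_*\rceil$. In an accurate epoch, $|\hat\e-\e_*|\le\eta$. Call a frame \emph{good} if its epoch is accurate and it is followed by at least $S$ more slots of the main phase. Every slot outside the good frames is exceptional.

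A vertex of~\eqref{eq:LP} has at most $L+M$ positive entries, and at least one in each row. So at most $M$ servers fall under Step~4, and they have at most $2M$ positive entries in total. The lanes of a stretch are open throughout $t,\dots,t+S-1$ for at least $x_{l,w}F-2S$ values of $t$. In a good frame, therefore, $\nu_m(t)\ge y_m-MN_{\max}$ in each slot, and
\[
\frac1F\sum_{t\in\text{frame}}\nu_m(t)\ge y_m-\frac{4MN_{\max}S}{F}\ge\rho_m-\eta+\frac23\hat\e\ge b,
\qquad b:=\rho_m+\alpha+\frac{\e_*}{10}.
\]

Now $\Phi_m(t)=\max_{u\le t}\sum_{\tau=u+1}^t(b-\nu_m(\tau)-\e_*/10)$. The sum of $b-\nu_m$ over a whole good frame is at most $0$. An interval meets at most two good frames partially. Each of these contributes at most $(F-1)MN_{\max}$, since $y_m\ge b$. Every other slot is exceptional and contributes at most $b$. Hence
\[
\Phi_m(t)\le\frac{24M^2N_{\max}^2S}{\e_*-\eta}+b\,R_{\e_*/(10b)}[I^{\rm exc}](t).
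\]
Apply Lemmas~\ref{lem:learn} and~\ref{lem:king}, sum over $m$, and let $\eta\to0$. This proves (a).

In a good frame, $\sum_ta(t)\le Ff(y)$ and $\|y-\rho-\e_*\one\|_\infty\le2\eta$. In the other slots $a(t)\le L$, and $\avg{I^{\rm exc}}=0$. Letting $\eta\to0$ and using the continuity of $f$ proves (b).

\section{Proof of Theorem~\ref{thm2}}\label{app:thm2}
Throughout, $r$ is large. The constants $c,C>0$ depend only on the base system and $\delta$, and may change from line to line.

\emph{Step 1: the linear program near $\rho$.}
Near $\rho$ we have $f(y)=f(\rho)+\pi\cdot(y-\rho)$. By~\eqref{eq:dual}, a plan with $n(x)=y$ is then optimal if and only if it is supported on the set $\mathcal T$ of tight pairs.

Let $E$ be the space of arrays supported on $\mathcal T$ with zero row sums. It contains $x(y)-x(\rho)$ for all $y$ near $\rho$, so $n(E)=\mathbb R^M$. Hence $\Gamma$ has rank $M$, $\Delta$ is finite, and $\Delta\Z^M\subset\Gamma$. Also, $n$ has a linear right inverse $\Psi:\mathbb R^M\to E$.

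Let $x'$ be a plan with support exactly $\mathcal T$. For small $\beta>0$ put $y=(\rho-\beta n(x'))/(1-\beta)$. The plan $(1-\beta)x(y)+\beta x'$ is optimal for $\rho$ and positive on $\mathcal T$. Since $-u\log u$ has infinite slope at $0$, the entropy maximizer $x^\circ=x(\rho)$ is also positive on $\mathcal T$. So $x^\circ+\Psi(y-\rho)$ is optimal for all $y$ near $\rho$. It follows that any limit point of $x(y)$, as $y\to\rho$, is optimal for $\rho$ and has at least the entropy of $x^\circ$. By strict concavity, $x(y)\to x^\circ$.

Put $\theta=(\min_{m,s}p_{m,s})^{N_{\max}}$. Choose $\delta_0$ so that $\|y-\rho\|_\infty\le2\delta_0$ implies $y\in\mathcal P$ and $|x(y)-x^\circ|\le\theta x^\circ/5$ entrywise.

\emph{Step 2: the targets.}
Define exceptional slots of the cluster with $\eta=K=1$. In an accurate main phase, the vector $y$ of Algorithm~\ref{alg2} has $\|y/r-\rho\|_\infty\le2\delta$. Round $rx(y/r)$ to an integer array $z^0$ supported on $\mathcal T$ with row sums $r$, changing each entry by less than $1$. Then $n(z^0)-y$ is an integer vector bounded independently of $r$.

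Choose $h\in\Delta\Z^M$ with $n(z^0)+h-y\in\pm\{0,\dots,\Delta-1\}^M$, the sign being that of the mode. Since $h\in\Gamma$, we have $h=n(z^1)$ for an integer array $z^1\in E$. Only finitely many $h$ occur, so $z^1$ can be taken bounded. For large $r$, $z^0+z^1$ is a candidate in Step~2 of the algorithm. Thus the chosen $z$ exists and satisfies
\begin{equation}\label{eq:z}
\|n(z)-y\|_\infty\le\Delta-1,\qquad (1-\theta/4)rx^\circ\le z\le(1+\theta/4)rx^\circ .
\end{equation}
A main phase begins with empty servers, and the algorithm never raises a label count above its target. So throughout an accurate main phase all labels are tight, and at most $(1+\theta/4)rx^\circ_{l,w}$ class-$l$ servers have label $w$.

\emph{Step 3: rare events.}
A slot of an accurate main phase is \emph{jammed} if, for some $(l,w)\in\mathcal T$, more than $(1-\theta/4)rx^\circ_{l,w}$ class-$l$ servers labelled $w$ are non-empty at its start. The first slot of the phase is not jammed.

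For a later slot $t$, condition on everything the scheduler has observed up to its decisions in slot $t-1$. The jobs in service then finish in that slot independently, each with probability at least $\min_{m,s}p_{m,s}$. So the servers empty independently, each with probability at least $\theta$. The mean number of non-empty class-$l$ servers labelled $w$ is thus at most $(1-3\theta/4)rx^\circ_{l,w}$. By Hoeffding's inequality, the conditional probability of a jam is at most $\sum_{\mathcal T}\exp(-r\theta^2(x^\circ_{l,w})^2/2)\le e^{-cr}$. Hence any $j$ given slots are all jammed with probability at most $e^{-crj}$.

A slot $t\ge S$ is \emph{skewed} if $\|X(t)-r\rho\|_\infty>\delta r/4$. Since $X(t)$ is a sum of $r$ bounded i.i.d.\ vectors, this has probability at most $e^{-cr}$. The values of $X$ in one residue class modulo $S$ are independent. So any $j$ given slots are all skewed with probability at most $e^{-crj/S}$.

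A slot is \emph{normal} if it is not exceptional, jammed or skewed. In a normal slot, \eqref{eq:z} shows that the non-empty servers exceed no target. The label counts therefore equal $z$, and
\begin{equation}\label{eq:N}
N_m(t)=\min\{Y_m(t),n_m(z)\}.
\end{equation}

Choose a constant $\bar K$ such that $\bar Kr$ bounds every $X_m(t)$ and $N_m(t)$, and the intervals in Step~1 of the algorithm lie in $[0,\bar Kr]$ in accurate epochs. Put $\gamma=\delta/(S(2S\bar K+\delta))$. Let $I$ mark the slots that are not normal, and put $R=R_\gamma[I]$.

The process $R$ is at most the sum of $R_{\gamma/3}$ applied to the exceptional, jammed and skewed slots. The first term has average $0$ by Lemma~\ref{lem:learn}. Suppose one of the other two is positive at time $t$, with its maximum attained on a window of $k$ slots. Then it is at most $k$, and more than $\gamma k/3$ slots of that window are marked. For a given $k$ this has probability at most $2^ke^{-cr\gamma k/(3S)}$. Summing over $k$ and decreasing $c$ gives
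\begin{equation}\label{eq:R}
\avg R\le e^{-cr},\qquad \avg{\one_{\{R\ge u\}}}\le4e^{-cru}\quad(u>0).
\end{equation}

\emph{Step 4: backlog for $H=0$.}
Let $\Delta'=\Delta-1$ in mode $-$, and $\Delta'=0$ in mode $+$. Fix $m$ and consider a normal slot. Since $Y_m\ge X_m\ge r\rho_m-\delta r/4$, the value $Y_m(t)$ is above the lower end of its interval. Call the slot \emph{clipped} if $Y_m(t)$ is above the upper end, which is at least $r\rho_m+\delta r-1$. By~\eqref{eq:z} and~\eqref{eq:N},
\[
D_m(t)-D_m(t-1)\le
\begin{cases}
Q_m(t)\le\Delta' & \text{if the slot is not clipped},\\
-3\delta r/4+\Delta & \text{if it is clipped}.
\end{cases}
\]
Go backwards from any time $t$ in blocks of $S$ slots. Stop at the first block that consists of normal unclipped slots, or whose right end is at most $0$. At its right end $D_m\le S\Delta'$, by~\eqref{eq:DQ}.

Let there be $j$ later blocks, containing $i$ slots that are not normal. A block with such a slot raises $D_m$ by at most $S\bar Kr$. This includes the block containing slot $1$, which is exceptional. Every other block has a clipped slot, and changes $D_m$ by at most $-3\delta r/4+S\Delta\le-\delta r/2$. Hence
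\begin{equation}\label{eq:Dbound}
D_m(t)\le S\Delta'+r(S\bar K+\delta/2)(i-\gamma jS)\le S\Delta'+CrR(t).
\end{equation}
With~\eqref{eq:R}, this proves the bounds on $J$ in (a) and (b).

\emph{Step 5: cost for $H=0$.}
Consider a normal slot that is clipped for no type. Then $a(t)\le\sum_l\sum_{w\ne0}z_{l,w}$, and $z$ is supported on $\mathcal T$. By~\eqref{eq:dual} and~\eqref{eq:e}, $e_\pi(t)\le\pi\cdot(n(z)-N(t))$. By~\eqref{eq:z} and~\eqref{eq:N}, this is $0$ in mode $-$ and at most $(\Delta-1)\|\pi\|_1$ in mode $+$.

In all other slots $e_\pi(t)\le Cr$. A slot that is not normal has $R(t)\ge1-\gamma\ge1/2$. A normal slot clipped for type $m$ has $D_m(t-1)\ge3\delta r/4-1$ by~\eqref{eq:YD}. Then~\eqref{eq:Dbound} gives $R(t-1)\ge c$. So these slots contribute at most $Cr\avg R$ to $\avg{e_\pi}$. Lemma~\ref{lem:cost} and~\eqref{eq:R} complete (a) and (b).

\emph{Step 6: part (c).}
In every slot $D_m$ changes by at most $\bar Kr$. In a normal slot, \eqref{eq:YD}, \eqref{eq:z} and~\eqref{eq:N} give two further facts.
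\begin{itemize}
\item If $D_m(t-1)\ge S(H+\bar Kr)$, then $y_m$ is the upper end of its interval, and $D_m$ falls by at least $\delta r/2$.
\item If $D_m(t-1)\le H-\bar Kr$, then $y_m$ is the lower end, and $D_m$ rises by at least $\delta r/2$.
\end{itemize}
Note that $\delta/(2\bar K+\delta)\ge2\gamma$. For each of the two conditions, sum the increments of $D_m$ from the last time it failed. This gives
\[
H-2\bar Kr-CrR(t)\le D_m(t)\le S(H+\bar Kr)+\bar Kr+CrR(t).
\]
If the second condition has never failed, we get instead $D_m(t)\ge r(\bar K+\delta/2)(\gamma t-R(t))$. This yields the same lower bound for all $t$ beyond a deterministic time. For $H\ge r$, the upper bound and~\eqref{eq:R} give $J\le CH$.

In a non-exceptional slot all labels are tight, so $e_\pi(t)=0$ unless some lane is free. A free type-$m$ lane implies $Y_m(t)=N_m(t)\le\bar Kr$, and so $D_m(t-1)\le S\bar Kr$. If $H\ge2(S+2)\bar Kr$, the lower bound then forces $R(t-1)\ge H/(2Cr)$. By Lemma~\ref{lem:learn} and~\eqref{eq:R}, $G\le Cre^{-cH}$. Since $H\ge r$ and $r$ is large, decreasing $c$ proves (c).

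\section{Proof of Theorem~\ref{thm3}}\label{app:thm3}
(a) Let $\pi\ne\pi'$ be subgradients of $f$ at $\rho$, and put $d=\pi-\pi'$. By~\eqref{eq:e}, applied to the cluster, $|d\cdot(N(t)-r\rho)|\le e_\pi(t)+e_{\pi'}(t)$. Fix an integer $T\ge2S$ and put $U_t=\sum_{u=t+1}^{t+T}d\cdot(X(u)-r\rho)$. The definition of $D$ gives, on every sample path,
\begin{equation}\label{eq:window}
|U_t|\le\|d\|_\infty\big(\|D(t)\|_1+\|D(t+T)\|_1\big)+\sum_{u=t+1}^{t+T}\big(e_\pi(u)+e_{\pi'}(u)\big).
\end{equation}

The variable $U_t$ does not depend on the policy. For $t\ge S$ it is a sum of independent centred terms, one for each copy of the arrival stream and each arrival slot. Let $W$ be the vector of work that one copy brings in one slot. At least $r(T-S+1)\ge rT/2$ of the terms have the law of $d\cdot(W-\rho)$. This variable is bounded. Its variance is positive, because $d\ne0$, every $\lambda_m$ is positive, and sizes are non-constant given the arrival counts.

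Let $U'$ be the sum of these terms. By the inequalities of Jensen and H\"older,
\[
\E|U_t|\ge\E|U'|\ge\frac{(\E U'^2)^{3/2}}{(\E U'^4)^{1/2}}\ge c'\sqrt{rT},
\]
where $c'>0$ depends only on the base system. Averaging~\eqref{eq:window} over $t$ and using Lemma~\ref{lem:cost} gives
\[
c'\sqrt{rT}\le2\|d\|_\infty J+2gT .
\]
Take $T=\lfloor c'^2r/(16g^2)\rfloor$, which is at least $2S$ when $g\le c\sqrt r$ and $c$ is small. Then $2gT\le c'\sqrt{rT}/2$. Hence $J\ge c'\sqrt{rT}/(4\|d\|_\infty)\ge cr/g$.

(b) If every server serves a tight configuration, $N(t)$ lies in a fixed coset $\Gamma_r$ of $\Gamma$. Since $\Delta>1$, there is a character $\chi$ of $\Z^M$ that is trivial on $\Gamma$ and takes a value $\omega\ne1$ at some unit vector, say the $m$th.

Let $t\ge S$ and condition on the arrival counts. Jobs then contribute independently to $X(t)$. Each type-$m$ job that arrived in slot $t-1$ contributes a factor of modulus $\beta=|p_{m,1}+(1-p_{m,1})\omega|<1$ to the conditional mean of $\chi(X(t))$. The other factors have modulus at most $1$. So $|\E\chi(X(t))|\le\E\beta^{A_m(t-1)}\le1/3$ for large $r$. As $\chi$ is constant on $\Gamma_r$, it follows that $X(t)\notin\Gamma_r$ with probability at least $1/3$.

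On that event, either some server serves a configuration that is not tight, or $N(t)\ne X(t)$. In the first case $e_\pi(t)\ge\kappa_0$. In the second, $\|D(t)\|_1+\|D(t-1)\|_1\ge1$. Averaging over $t$ gives $2J+G/\kappa_0\ge1/3$. Note that $\kappa_0$ exists: if all pairs were tight, $\Gamma$ would contain every unit vector.

\end{document}
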